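\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Th}{\boldsymbol{\theta}}
\newcommand{\Be}{\boldsymbol{\beta}}
\newcommand{\Ze}{\boldsymbol{\zeta}}
\newcommand{\Ga}{\boldsymbol{\gamma}}
\newcommand{\Al}{\boldsymbol{\alpha}}
\newcommand{\De}{\boldsymbol{\delta}}
\newcommand{\Ph}{\boldsymbol{\phi}}
\newcommand{\Ps}{\boldsymbol{\psi}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator*{\argmin}{argmin}
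\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}

\title{Sparse Linear Isotonic Models without Ellipticity:\\ Estimating the Coefficients at the Rate of Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse linear isotonic model (SLIM) writes the regression function as an $s$-sparse combination of unknown monotone transformations of $p$ predictors. Its coefficients were known to be estimable at a parametric rate when the transformed predictors and the response are jointly elliptical. That assumption fixes every transformation in terms of the marginal distributions, and so removes the nonparametric part of the model. In this paper, we show that it is not needed. For arbitrary bounded monotone transformations, and any design satisfying a lower eigenvalue bound for additive functions, a polynomial-time algorithm estimates the coefficients with squared error $O(s\log(np)/n)$. In high dimensions this is the minimax rate of sparse linear regression with the transformations known. The same algorithm estimates the component functions at their own minimax rate, which contains the much larger term $(s/n)^{2/3}$. We also show that the analogy with linear models ends at individual coordinates: even without noise, one coefficient can be nearly as hard to estimate as the whole vector.
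\end{abstract}

\section{Introduction}
\label{sec:intro}
A sparse linear model summarizes the effect of each predictor by one number, whose sign and size give the direction and strength of the effect. If $s$ of the $p$ predictors are relevant, then $n$ samples determine these numbers up to a total squared error of order $s\log p/n$ \cite{cata07,birt09}. Additive isotonic models (AIMs) \cite{bacc89} let each effect be any monotone function. They are far more flexible, but their estimates converge at the cube-root rate, and least squares is a convex problem only after one of $2^p$ patterns of directions has been chosen. To combine the strengths of the two, Chen and Banerjee \cite{chba17} introduced \emph{sparse linear isotonic models} (SLIMs),
\begin{equation}
\label{eq:slim}
y=\mu+\sum_{j=1}^p\tilde\theta_jf_j(x_j)+\epsilon~,\qquad \E[\epsilon\,|\,\x]=0~.
\end{equation}
Here $\tilde\Th$ has at most $s$ nonzero entries, the functions $\cF=\{f_j\}_{j=1}^p$ are unknown and nondecreasing, and each hidden predictor $\tilde x_j=f_j(x_j)$ has mean zero and variance one. We have added an intercept $\mu$. Thus $\tilde\theta_j$ is the standard deviation of the $j$-th effect, signed by its direction. Using Kendall's tau, \cite{chba17} estimated $\tilde\Th$ (up to the scale of $y$) with squared error $O(s^2\log p/n)$, before estimating any $f_j$.

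Their guarantee requires $(\tilde\x,y)$ to be jointly elliptical. Every $\tilde x_j$ then has the law of the standardized response, so $f_j$ is a quantile map between two observable marginals. In the Gaussian case, for instance, the effect of a uniform predictor must be a multiple of the normal quantile function. Thresholds, plateaus and saturation, which are the usual reasons for fitting an AIM, are excluded. This leaves open the question behind the model: \emph{can $\tilde\Th$ be estimated as in a linear model when the transformations are unrestricted in shape?} Estimating the regression function first does not settle it, since that incurs squared error at least of order $(s/n)^{2/3}$. With dependent predictors, moreover, an error in one component can pass for a signal in another.

We answer the question affirmatively. Firstly, for all monotone $f_j$ of range at most $M$, a polynomial-time estimator that sees $\x$ only through ranks satisfies
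\begin{equation}
\label{eq:main}
\E\|\hat\Th-\tilde\Th\|_2^2\le C\,\frac{M^2}{\lambda^2}\cdot\frac{s\log(enp)}{n}
\end{equation}
for all $n$, $p$ and $s$, in units where signal and noise are at most one (Theorem~\ref{theo:theta}). The only design parameter is $\lambda$, a lower bound on the smallest eigenvalue of the correlation matrix of coordinatewise transformations of $\x$. We need no upper eigenvalue bound, no density and no smoothness. Secondly, one isotonic fit per coordinate then recovers $\cF$ at the optimal rate, without backfitting (Theorems~\ref{theo:F} and~\ref{theo:minimax}). Thirdly, an error of order $s/n$ can be forced on a single coefficient even when there is no noise (Theorem~\ref{theo:single}). Hence, for coefficients of comparable size, $O(s\log(np))$ samples find $99\%$ of the directions, while finding all of them takes order $s^2$ samples in the worst case.

Throughout, $L=\log(enp)$. We fix a sufficiently large absolute constant $C_0$, and write $c,C$ for positive absolute constants that may depend on $C_0$ and change from line to line. A random vector $\Ze$ in a Euclidean space has \emph{proxy} $\nu$ if $\E e^{\langle\h,\Ze\rangle}\le e^{\nu\|\h\|^2/2}$ for all $\h$. For a scalar $X$ with proxy $\nu$, integrating the tail bound gives
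\begin{equation}
\label{eq:tail}
\E(|X|-t)_+^2\le4\nu e^{-t^2/(2\nu)}~,\qquad t\ge0~.
\end{equation}
Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}
\label{sec:rel}
For AIMs of fixed dimension with known directions, \cite{mayu07} proved that each component can be estimated as if the others were known, and \cite{chen09} obtained the root-$n$ rate for an additional linear term. In high dimensions, \cite{fame12} proposed total variation penalties, also as a way to discover directions. Risk bounds for sparse additive models were developed in \cite{mevb09,koyu10,rawy12}, and \cite{tazh19} covers components of bounded variation. Recent minimax results for dependent designs without sparsity appear in \cite{fgl26}. These risk bounds concern the functions themselves, so they contain a nonparametric term and cannot yield \eqref{eq:main}.

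Parametric rates for $\tilde\Th$ come from the copula literature. Cai and Zhang \cite{cazh18} obtained $s\log p/n$ when $(\tilde\x,y)$ is Gaussian with bounded condition number, and they also allow a transformation of $y$. See \cite{bako18} for Kendall's tau in transelliptical models and \cite{ns26} for normal scores. As in \cite{chba17}, the transformations there are the ones that make the data Gaussian or elliptical.

The closest nonparametric results are \cite{wahl14,grmw21}. Wahl \cite{wahl14} selects variables by comparing projections onto large additive subspaces, under a sparse version of our design condition. His method searches over all subsets of size $s$, needs Sobolev smoothness above $1/2$, and has a sample size that grows with an upper eigenvalue. Gregory, Mammen and Wahl \cite{grmw21} estimate one smooth component by smoothing a debiased, undersmoothed fit. The idea of undersmoothing first, which goes back to \cite{hokm06}, also underlies our two steps.

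We borrow several other devices. Relaxing the penalty on an estimated support is used in \cite{valu10,wayi10}. Multistage sparse estimation with a squared $\ell_q$ norm, $q$ near one, appears in \cite{anw12}. Bounding risk through stability follows \cite{boel02}, and replacing a response by its leave-one-out prediction is due to \cite{crwa79}. The main new step is Lemma~\ref{lem:loo}, which applies stability to the \emph{bias} of a fit whose variance is far too large for the fit itself to be accurate.

\section{Overview of Two-Step Algorithm}
\label{sec:alg}
The first step estimates $\tilde\Th$ from a heavily undersmoothed additive fit. The second step extracts $\cF$ from the same fit. The inputs are $n$ i.i.d.\ samples and the bounds $s\le p$, $\lambda\le1$ and $M\ge2$. We take the marginals of $\x$ to be continuous for now. Set
\[
n_0=\lceil C_0L\rceil~,\qquad d=\lceil C_0sL/\lambda\rceil~,\qquad\kappa=\lambda/256~.
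\]
If $n<100M^2d$, we return $\hat\Th=\mathbf0$. Otherwise let $K$ be the largest power of two with $Kn_0\le n/2$, and let $R$ be the largest integer with $16d2^R\le n$. Then $R\ge1$, $2^R\le K$ and $K\ge n/(4n_0)\ge25M^2$.

\paragraph{Bins and pairs.} Reserve $Kn_0$ samples as a \emph{pilot}. For each $j$, cut the line at every $n_0$-th order statistic of the pilot values of $x_j$, obtaining $K$ intervals with $n_0$ pilot points each. We call them \emph{bins}, and let $u_j\in\{1,\ldots,K\}$ be the bin containing $x_j$. Let $\cH_0$ be the space of vectors $h\in\R^K$ with zero sum, with inner product $\langle h,h'\rangle=K^{-1}\sum_lh(l)h'(l)$, and let $\cH=\cH_0^p$. The norms of both spaces are written $\|\cdot\|$.

The remaining samples are grouped in disjoint pairs. For a pair with predictors $\z=(\x,\x')$ and for $\h\in\cH$, define
\[
\h[\z]=\sum_{j=1}^p\big(h_j(u_j)-h_j(u_j')\big)~,\qquad Y=y-y'+3\varsigma~,
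\]
where $\varsigma$ is an independent random sign. Differencing removes the intercept. The added sign ensures that the noise is often sizeable in each direction, which Lemma~\ref{lem:loo} needs.

\paragraph{The convex program.} Fix a working set $\cA$ of $s$ predictors. At \emph{stage} $r$ we put $k=2^r$ and use $m=m_r=dk$ fresh pairs. Group the bins into $k$ equal \emph{blocks} of consecutive bins. Let $\cV$ consist of those $\h\in\cH$ for which $h_j$ is constant on blocks when $j\in\cA$ and zero otherwise. Let $\Pi$ be the orthogonal projection onto $\cV$.

For $1\le l<K$, let $e_l\in\cH_0$ be the centered indicator of $\{l+1,\ldots,K\}$, and let $\mathbf e_{jl}\in\cH$ be its copy in coordinate $j$. What $\cV$ misses is represented by the atoms $\Ps_{jl}=(I-\Pi)\mathbf e_{jl}$, and we write $\Psi\Ga=\sum_{j,l}\gamma_{jl}\Ps_{jl}$. Every atom satisfies $|\Ps_{jl}[\z]|\le1$. For $j\in\cA$ the atom is supported on a single block, so it correlates weakly with noise and needs only a small penalty. With $q=1+1/L$, define
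\[
P(\Ga)=\sum_{j,l}\tau_j|\gamma_{jl}|+30L\|\Ga\|_q^2~,\qquad
\tau_j=\begin{cases}50\sqrt{dL}~,&j\in\cA~,\\50\sqrt{mL}~,&j\notin\cA~.\end{cases}
\]
Starting from $\hat\g_0=\mathbf0$, stage $r$ outputs $\hat\g_r=\hat\bv+\Psi\hat\Ga$, where
\begin{equation}
\label{eq:prog}
(\hat\bv,\hat\Ga)=\argmin_{\bv\in\cV,\ \|\Ga\|_1\le M\sqrt s}\ \frac12\sum_{i=1}^m\big(Y_i-(\bv+\Psi\Ga)[\z_i]\big)^2+\frac{\kappa m}2\|\bv-\Pi\hat\g_{r-1}\|^2+P(\Ga)~.
\end{equation}
No direction of monotonicity is imposed. The dimension of $\cV$ is of order $\lambda m/L$, so $\hat\g_r$ is a very noisy estimate of the components.

\paragraph{Reading off coefficients and functions.} Monotonicity is used to filter out that noise. Define
\[
\cS=\big\{f\in\cH_0\ :\ f\text{ nondecreasing},\ \|f\|\le1,\ f(K)-f(1)\le2M\big\}~,\qquad S(h)=\max_{f\in\cS}\langle f,h\rangle~.
\]
This maximization is a variant of the standardized isotonic regression of \cite{chba17}. We estimate the signed norm of a component by $S(h)-S(-h)$, and its shape by the maximizer. The largest coefficients form the next working set. Algorithm~\ref{alg:main} gives the full procedure.

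\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Estimating $\tilde\Th$ and $\cF$ without ellipticity (for $n\ge100M^2d$)}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $\{(\x_i,y_i)\}_{i=1}^n$, bounds $s,\lambda,M$
\ENSURE $\hat\Th$ and $\hat\cF$
\STATE Build the bins from the pilot, and set $\hat\Th^{(0)}:=\mathbf0$
\FOR{rounds $t:=1,\ldots,R$}
\STATE $\cA:=$ indices of the $s$ entries of $\hat\Th^{(t-1)}$ that are largest in magnitude
\STATE Set $\hat\g_0:=\mathbf0$, and compute $\hat\g_1,\ldots,\hat\g_t$ by \eqref{eq:prog}, each from unused pairs
\STATE $\hat\theta^{(t)}_j:=S(\hat g_{t,j})-S(-\hat g_{t,j})$ for every $j$
\ENDFOR
\STATE $\hat\Th:=\hat\Th^{(R)}/\max\{1,\|\hat\Th^{(R)}\|_2\}$
\STATE $\hat f_j:=$ a maximizer of $\sign(\hat\theta_j)\langle f,\hat g_{R,j}\rangle$ over $f\in\cS$
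\STATE \textbf{Return} $\hat\Th$ and the step functions $x_j\mapsto\hat f_j(u_j)$
\end{algorithmic}
\end{algorithm}

The rounds use at most $2\sum_{t\le R}\sum_{r\le t}d2^r\le8d2^R\le n/2$ samples. They solve $O(\log^2n)$ strongly convex programs with $O(np)$ variables and $O(p\log n)$ cone programs with $K$ variables, all of which can be solved to any inverse polynomial accuracy in polynomial time. We analyze exact solutions. A numerical error in $\hat\g_r$ simply adds to the term $\Be_r$ below.

\section{Theoretical Analysis}
\label{sec:analysis}
We first show that the fit equals the truth plus a small remainder plus a noise term that is small in every fixed direction. The guarantees for $\tilde\Th$ and $\cF$ both follow from this decomposition.

\subsection{Estimating $\tilde\Th$}
We make the following assumptions on model \eqref{eq:slim}.
\begin{itemize}
\item[(\textbf{A1})] $\Var\big(\sum_jh_j(x_j)\big)\ge\lambda\sum_j\Var\big(h_j(x_j)\big)$ for all square-integrable $h_1,\ldots,h_p$.
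\item[(\textbf{A2})] $\sup f_j-\inf f_j\le M$ whenever $\tilde\theta_j\ne0$.
\item[(\textbf{A3})] $\|\tilde\Th\|_2\le1$, and $\epsilon$ has proxy $1$ conditionally on $\x$.
\end{itemize}
The two constants in (\textbf{A3}) only fix the unit of $y$, and the noise may depend on $\x$. Assumption (\textbf{A1}) is the standard invertibility condition for additive models. It holds if the law of $\x$ dominates $\lambda$ times the product of its marginals. For a nonparanormal $\x$, it holds with $\lambda$ equal to the smallest eigenvalue $\lambda_{\min}$ of the latent correlation matrix \cite[Corollary~1]{guzh22}. If the latent vector is instead a scale mixture $\varrho\mathbf G$ of a Gaussian vector $\mathbf G$, conditioning on $\varrho$ gives $\lambda=\lambda_{\min}(1-r_*^2)$, where $r_*$ is the maximal correlation of $\varrho$ and $\varrho G_1$. In these examples the $f_j$ need have no relation to the latent representation.

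Predictors with atoms are handled by breaking ties at random, independently over samples and coordinates. This replaces $x_j$ by a uniform variable of which it is a nondecreasing function. The new coordinates are independent given $\x$, so (\textbf{A1}) is preserved by the law of total variance.

\begin{theo}
\label{theo:theta}
Under (\textbf{A1})--(\textbf{A3}), for all $n$, $p$ and $s$, the estimator of Section~\ref{sec:alg} satisfies
\[
\E\|\hat\Th-\tilde\Th\|_2^2\le C\,\frac{M^2}{\lambda^2}\cdot\frac{sL}n~.
\]
\end{theo}

\noindent\textbf{Remark (directions):} Suppose that all nonzero $|\tilde\theta_j|$ are at least $\theta_{\min}$, and threshold $\hat\Th$ at $\theta_{\min}/2$. Every wrong entry of the resulting sign vector contributes at least $\theta_{\min}^2/4$ to the squared error. The expected number of missed variables, false variables and wrong directions is therefore at most $CM^2sL/(\lambda^2n\theta_{\min}^2)$.

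\medskip
\noindent\textbf{Remark (unbounded transformations):} If (\textbf{A2}) is replaced by the condition that each $\tilde x_j$ has proxy $\nu$, the theorem holds with $M^2=C\nu\log(en)$. Indeed, we may assume $s,\nu\le n$. Clipping the active $f_j$ at $\pm M/4$ changes the sample with probability at most $1/n$, and changes each coefficient by a relative amount at most $1/n$. The clipped model satisfies (\textbf{A2}), and the loss is at most $4$. So Gaussian hidden predictors are covered at the cost of one logarithm.

\medskip
If $n<100M^2d$, then $\hat\Th=\mathbf0$ meets the bound, so we assume $n\ge100M^2d$ from now on. We begin by reducing the model to a linear one in $\cH$. For $j$ in the support of $\tilde\Th$, let $\mu_j$ be the pilot mean of $f_j$, and let $\mu_j+\bar f_j(l)$ be its mean over the pilot points in bin $l$. Then $\bar f_j\in\cH_0$ is nondecreasing with range at most $M$. Define
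\[
g_j=\tilde\theta_j\bar f_j~,\qquad\bar\theta_j=\tilde\theta_j\|\bar f_j\|~,\qquad\rho_j(x_j)=f_j(x_j)-\mu_j-\bar f_j(u_j)~,
\]
and set these to zero off the support. Let $\g=(g_1,\ldots,g_p)$ and $\rho(\z)=\sum_j\tilde\theta_j(\rho_j(x_j)-\rho_j(x_j'))$. Then
\begin{equation}
\label{eq:lin}
Y=\g[\z]+\rho(\z)+w~,\qquad w=\epsilon-\epsilon'+3\varsigma~.
\end{equation}
Given $\z$, the noise $w$ has proxy $11$. Chebyshev's inequality gives $\P(|\epsilon-\epsilon'|\le2\,|\,\z)\ge1/2$, so
\begin{equation}
\label{eq:twosided}
\P(w\ge1\,|\,\z)\ge1/4~,\qquad\P(w\le-1\,|\,\z)\ge1/4~.
\end{equation}

\begin{lemm}
\label{lem:pilot}
We have $\E\|\bar\Th-\tilde\Th\|_2^2\le CM^2L/n$. There is also an event $\cE$, determined by the pilot and with $\P(\cE^c)\le e^{-10L}$, on which the following hold conditionally on the pilot.
\begin{itemize}
\item[(a)] $\E h(u_j)^2\le2\|h\|^2$ for all $h\in\cH_0$, and $\E\,\h[\z]^2\ge\lambda\|\h\|^2$ for all $\h\in\cH$.
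\item[(b)] $\E\rho_j^2\le2M^2/K$ and $\E\rho(\z)^2\le CM^2sL/n$.
\item[(c)] $1/2\le\|\bar f_j\|\le2$ for $j$ in the support.
\end{itemize}
\end{lemm}
\begin{proof}
Let $\cE$ be the event that all $pK$ bins have probability in $[1/(2K),2/K]$. The probability of a bin is distributed as the $n_0$-th or $(n_0+1)$-th smallest of $Kn_0$ uniform variables. Binomial Chernoff bounds give $\P(\cE^c)\le2pKe^{-n_0/6}\le e^{-10L}$. On $\cE$,
\begin{equation}
\label{eq:equiv}
\tfrac12\|h\|^2\le\Var h(u_j)\le\E h(u_j)^2\le2\|h\|^2\qquad\text{for } h\in\cH_0~.
\end{equation}
Since $\E\,\h[\z]^2=2\Var\sum_jh_j(u_j)$, part (a) follows from (\textbf{A1}).

On each bin, $|\rho_j|$ is at most the oscillation of $f_j$ there, and these oscillations sum to at most $M$. Thus $\E\rho_j^2\le2M^2/K$ and $\E\rho^2\le4M^2\|\tilde\Th\|_1^2/K\le4M^2s/K$, which gives (b). The standard deviation of $\bar f_j(u_j)$ is then within $\sqrt2/5$ of one, and (c) follows from \eqref{eq:equiv}.

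Finally, let $\hat\sigma_j^2$ be the variance of $f_j$ under the empirical law of the pilot. The same oscillation bound gives $|\|\bar f_j\|-\hat\sigma_j|\le M/\sqrt K$. As $|f_j|\le M$, we have $\E(\hat\sigma_j-1)^2\le\E(\hat\sigma_j^2-1)^2\le CM^2/n$. Multiplying by $\tilde\theta_j^2$ and summing proves the first claim.
\end{proof}

Until the proof of Theorem~\ref{theo:theta}, we study a single round. We condition on a pilot in $\cE$ and on all earlier rounds, so that $\cA$ is fixed. At stage $r$, let $\Ph(\z)\in\cV$ satisfy $\bv[\z]=\langle\Ph(\z),\bv\rangle$ for all $\bv\in\cV$. Since $|v_j(u_j)-v_j(u_j')|\le\sqrt{2k}\|v_j\|$,
\begin{equation}
\label{eq:lev}
\|\Ph(\z)\|^2\le2sk~,\qquad\frac{\|\Ph(\z)\|^2}{\kappa m}\le\frac{512}{C_0L}\le\frac1{12L}~.
\end{equation}
Let $\Phi\bv=(\bv[\z_i])_{i\le m}$, $\w=(w_i)_{i\le m}$ and $Q=(\Phi^*\Phi+\kappa mI)^{-1}$. The spaces $\cV$ increase with $r$, so we can define
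\begin{equation}
\label{eq:zeta}
\Ze_0=\mathbf0~,\qquad\Ze_r=Q(\Phi^*\w+\kappa m\Ze_{r-1})\in\cV~,\qquad\Be_r=\hat\g_r-\g-\Ze_r~.
\end{equation}
In words, $\Ze_r$ is what the ridge part of \eqref{eq:prog} would produce from pure noise, and $\Be_r$ is the rest of the error.

\begin{lemm}
\label{lem:noise}
Conditionally on all predictors used in the round, $\Ze_r$ has a proxy $\nu_r\le1$. There is an event $\cG$, determined by these predictors and with $\P(\cG^c)\le e^{-10L}$, on which every stage satisfies
\[
\nu_r\le\frac6{\kappa m_r}~,\qquad\sum_{i=1}^m\Ps_{jl}[\z_i]^2\le8d\quad\text{for all } j\in\cA\text{ and all } l~.
\]
\end{lemm}
\begin{proof}
Let $\cG$ be the event that, at every stage, $\Phi^*\Phi\succeq(\lambda m/2)I$ and each block of each $j\in\cA$ is hit by at most $8d$ pairs. The second conclusion then holds, because an atom with $j\in\cA$ is supported on one block.

We use the matrix Chernoff bound \cite{trop12}: if independent positive semidefinite matrices of order $D$ have norm at most $B$ and their sum has mean at least $\Lambda I$, then the sum is at least $\Lambda I/2$ except with probability $De^{-\Lambda/(8B)}$. Here $D\le n$, $B=2sk$, and $\Lambda=\lambda m$ by Lemma~\ref{lem:pilot}(a), so the failure probability is at most $ne^{-C_0L/16}$. The number of pairs hitting a block is binomial with mean at most $4d$, and exceeds $8d$ with probability at most $e^{-4d/3}$. A union bound gives $\P(\cG^c)\le e^{-10L}$.

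Since $\|Q\Phi^*\|^2\le1/(4\kappa m)$, we may take $\nu_0=0$ and
\[
\nu_r=\frac{11}{4\kappa m_r}+\|\kappa m_rQ\|^2\,\nu_{r-1}~.
\]
We always have $\|\kappa m_rQ\|\le1$, so $\nu_r\le11/(4\kappa d)\le1$. On $\cG$ we have $\|\kappa m_rQ\|\le1/2$, and $\nu_r\le6/(\kappa m_r)$ follows by induction from $m_r=2m_{r-1}$.
\end{proof}

The next theorem is the core of the analysis. Although $\cV$ has nearly as many dimensions as there are samples, its dimension does not enter the bound.

\begin{theo}
\label{theo:bias}
Let $b=\|\tilde\Th_{\cA^c}\|_2$ and $\eta_r=\frac M\lambda\sqrt{sL/m_r}$. At every stage, $\E\|\Be_r\|^2\le C(\eta_rb+\eta_r^2)$.
\end{theo}

To prove it, we add one independent pair $(\z_{m+1},Y_{m+1})$ to the sum of squares in \eqref{eq:prog}, leaving both penalties unchanged. A superscript $+$ marks the resulting objects. Thus $\Phi^+$ has $m+1$ rows, $Q^+=(\Phi^{+*}\Phi^++\kappa mI)^{-1}$, and
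\[
\Ze^+=Q^+(\Phi^{+*}\w^++\kappa m\Ze_{r-1})~,\qquad\Be^+=\hat\g^+-\g-\Ze^+~,\qquad a_i=\Be^+[\z_i]-\rho(\z_i)~.
\]
Lemma~\ref{lem:in} bounds the in-sample errors $a_i$, and Lemma~\ref{lem:loo} transfers the bound to a new point.

\begin{lemm}
\label{lem:in}
$\E a_{m+1}^2\le\kappa\,\E\|\Be_{r-1}\|^2+C\lambda(\eta_rb+\eta_r^2)$.
\end{lemm}
\begin{proof}
Let $\gamma^*_{jl}=g_j(l+1)-g_j(l)$, so that $\g=\Pi\g+\Psi\Ga^*$. Monotonicity gives $\sum_l|\gamma^*_{jl}|\le M|\tilde\theta_j|$. Hence $\Ga^*$ is feasible, and
\begin{equation}
\label{eq:pen}
P(\Ga^*)\le50M\sqrt{sLm}\,\big(b+\sqrt{d/m}\big)+30M^2sL\le C\lambda m(\eta_rb+\eta_r^2)~,
\end{equation}
where we used $d/m\le C\eta_r^2$.

Substitute $\bv=\Pi\g+\Ze^++\Al$ and $\Ga=\Ga^*+\De$, and let $\tilde\w=\w^+-\Phi^+\Ze^+$. The $i$-th residual becomes $\tilde w_i+\rho(\z_i)-(\Al+\Psi\De)[\z_i]$, and
\[
\bv-\Pi\hat\g_{r-1}=(\Ze^+-\Ze_{r-1})+(\Al-\Pi\Be_{r-1})~.
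\]
The definition of $\Ze^+$ says that $\Phi^{+*}\tilde\w=\kappa m(\Ze^+-\Ze_{r-1})$, so the two cross terms between $\Al$ and the noise cancel. Up to an additive constant, the enlarged objective equals
\[
\frac12\sum_{i=1}^{m+1}\big((\Al+\Psi\De)[\z_i]-\rho(\z_i)\big)^2+\frac{\kappa m}2\|\Al-\Pi\Be_{r-1}\|^2-\sum_{j,l}\xi_{jl}\delta_{jl}+P(\Ga^*+\De)~,
\]
where $\xi_{jl}=\sum_{i\le m+1}\tilde w_i\Ps_{jl}[\z_i]$. At the minimizer, $\Al+\Psi\De=\Be^+$. Let $W=\max_{j,l}(|\xi_{jl}|-\tau_j)_+$. Every feasible $\De$ satisfies $\sum\xi_{jl}\delta_{jl}\le P(\Ga^*)+P(\Ga^*+\De)+2M\sqrt s\,W$. Comparing the minimizer with $(\Al,\De)=(\mathbf0,\mathbf0)$ therefore gives
\begin{equation}
\label{eq:basic}
\sum_{i=1}^{m+1}a_i^2\le\sum_{i=1}^{m+1}\rho(\z_i)^2+\kappa m\|\Be_{r-1}\|^2+4P(\Ga^*)+4M\sqrt s\,W~.
\end{equation}

It remains to bound $W$. Given all predictors, the vector
\[
\tilde\w=(I-\Phi^+Q^+\Phi^{+*})\w^+-\kappa m\,\Phi^+Q^+\Ze_{r-1}
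\]
has proxy $11+\kappa m\nu_{r-1}/4$, which is at most $14$ on $\cG$. So on $\cG$, the variable $\xi_{jl}$ has proxy $14(8d+1)$ if $j\in\cA$ and $14(m+1)$ otherwise. In both cases this is at most $\tau_j^2/(18L)$. Off $\cG$ it has proxy $Cn^2$. Summing \eqref{eq:tail} over the at most $np$ atoms gives $\E W^2\le Cnp\,(ne^{-9L}+n^2e^{-10L})\le C$.

The $a_i$ are exchangeable. Taking expectations in \eqref{eq:basic}, dividing by $m+1$, and using \eqref{eq:pen} and Lemma~\ref{lem:pilot}(b) completes the proof.
\end{proof}

A direct stability bound would compare in-sample and out-of-sample errors up to the leverage times the noise. That is useless here, since the bound \eqref{eq:lev} on the leverage does not decrease from stage to stage. Instead we show that $a_{m+1}$ is a monotone function of its own noise variable, which gives a multiplicative comparison.

\begin{lemm}
\label{lem:loo}
Let $\z=\z_{m+1}$ and $a_*=\Be_r[\z]-\rho(\z)$. Then $\E a_*^2\le32\,\E a_{m+1}^2+C/n$.
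\end{lemm}
\begin{proof}
Freeze everything except $w=w_{m+1}$, and regard the enlarged solution as a function of $w\in\R$ through \eqref{eq:lin}. Put $\Ph=\Ph(\z)$, $w_\circ=\Ze_r[\z]$ and $\ell=\langle\Ph,Q^+\Ph\rangle$. By \eqref{eq:lev}, $0\le\ell\le1/8$. From \eqref{eq:zeta} we get $\Ze^+=\Ze_r+(w-w_\circ)Q^+\Ph$. Hence $a_{m+1}$ equals
\[
a(w)=F(w)-w_\circ-\ell(w-w_\circ)~,\qquad\text{where }F(w)=\hat\g^+[\z]-\g[\z]-\rho(\z)~.
\]

\emph{Step 1: $a$ is nondecreasing and $\frac14$-Lipschitz.} For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ \cite{bcl94}. In dimension at most $e^L$ we have $\|\cdot\|_1\le e\|\cdot\|_q$. As $60/e^2>8$, the penalty $P$ is $8$-strongly convex with respect to $\|\cdot\|_1$. Increase $w$ by $\Delta w>0$, and denote the resulting changes by $\Delta$. Adding the optimality inequalities of the two programs gives
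\begin{equation}
\label{eq:mono}
\Delta w\,\Delta F\ge X+8\|\Delta\Ga\|_1^2~,\qquad X=\sum_{i=1}^{m+1}(\Delta\hat\g^+[\z_i])^2+\kappa m\|\Delta\bv\|^2~.
\end{equation}
We also have $|\Delta F|\le\|\Ph\|\|\Delta\bv\|+\|\Delta\Ga\|_1$. By the Cauchy--Schwarz inequality, \eqref{eq:lev} and \eqref{eq:mono},
\[
(\Delta F)^2\le\Big(\frac{\|\Ph\|^2}{\kappa m}+\frac18\Big)\Delta w\,\Delta F\le\frac14\Delta w\,\Delta F~,
\]
so $\Delta F\le\Delta w/4$. For a lower bound, stationarity in $\bv$ gives
\[
\Delta w\,\Ph=\sum_{i=1}^{m+1}\Delta\hat\g^+[\z_i]\,\Ph(\z_i)+\kappa m\,\Delta\bv~.
\]
Taking the inner product with $Q^+\Ph$ and applying Cauchy--Schwarz yields $\ell\,\Delta w\le\sqrt{X\ell}$. Thus $X\ge\ell(\Delta w)^2$, and \eqref{eq:mono} gives $\Delta F\ge\ell\,\Delta w$. Since $\Delta a=\Delta F-\ell\,\Delta w$, the claim follows.

\emph{Step 2: $|a_*|\le2|a(w_\circ)|$.} At $w_*=w_\circ+a_*$, the added response equals $\hat\g_r[\z]$. The added square then vanishes at the minimizer of \eqref{eq:prog}, so $\hat\g^+=\hat\g_r$. Therefore $F(w_*)=w_*$ and $a(w_*)=(1-\ell)a_*$. By Step 1, $\frac78|a_*|\le|a(w_\circ)|+\frac14|a_*|$.

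\emph{Step 3: averaging over $w$.} By monotonicity, the maximum of $|a|$ on $[-1,1]$ is $a(1)$ or $-a(-1)$. Accordingly, $|a|$ is at least this maximum on all of $[1,\infty)$ or on all of $(-\infty,-1]$. By \eqref{eq:twosided}, $\max_{[-1,1]}a^2\le4\,\E_wa(w)^2$, where $\E_w$ integrates over $w$ alone. Steps 1 and 2 now give
\[
a_*^2\le4\Big(\max_{[-1,1]}|a|+\tfrac14(|w_\circ|-1)_+\Big)^2\le32\,\E_wa(w)^2+\tfrac12(|w_\circ|-1)_+^2~.
\]
Given the predictors, $w_\circ$ has proxy $\|\Ph\|^2\nu_r$. By \eqref{eq:lev} and Lemma~\ref{lem:noise}, this is at most $1/(2L)$ on $\cG$ and at most $2n$ always. So \eqref{eq:tail} gives $\E(|w_\circ|-1)_+^2\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:bias}]
The pair $\z_{m+1}$ is independent of $\Be_r$. By Lemmas~\ref{lem:pilot}, \ref{lem:in} and~\ref{lem:loo},
\[
\lambda\E\|\Be_r\|^2\le\E\,\Be_r[\z_{m+1}]^2\le2\E a_*^2+2\E\rho^2\le64\kappa\,\E\|\Be_{r-1}\|^2+C\lambda(\eta_rb+\eta_r^2)~.
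\]
Here $64\kappa/\lambda=1/4$, while $\eta_rb+\eta_r^2$ at most doubles when $r$ is decreased by one. Also $\|\Be_0\|^2=\|\g\|^2\le4\le C\eta_0^2$. The bound follows by induction.
\end{proof}

The term $\eta_rb$ is a slow rate, but it involves only the signal outside the working set. Updating that set turns it into a fast rate.

\begin{proof}[Proof of Theorem~\ref{theo:theta}]
Condition on a pilot in $\cE$. For $j$ in the support, $f_j^\circ=\bar f_j/\|\bar f_j\|$ belongs to $\cS$ by Lemma~\ref{lem:pilot}(c), so $S(f_j^\circ)=1$. Two nondecreasing centered vectors have a nonnegative inner product, and $0\in\cS$, so $S(-f_j^\circ)=0$. Hence $S(g_j)-S(-g_j)=\bar\theta_j$ for every $j$.

Each $f\in\cS$ has norm at most one, and is a nonnegative combination of the $e_l$ with total weight at most $2M$. At the end of round $t$, this gives
\[
|\hat\theta_j^{(t)}-\bar\theta_j|\le2\|\beta_{t,j}\|+4M\max_l|\langle e_l,\zeta_{t,j}\rangle|~.
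\]
The last term vanishes for $j\notin\cA$. For $j\in\cA$, Lemma~\ref{lem:noise} and $\|e_l\|\le1$ give $\E\max_l\langle e_l,\zeta_{t,j}\rangle^2\le CL/(\lambda m_t)$. Let $b_t$ be the value of $b$ in round $t$. By Theorem~\ref{theo:bias},
\[
\E\|\hat\Th^{(t)}-\bar\Th\|_2^2\le C(\eta_t\E b_t+\eta_t^2)~.
\]
The restriction of $\hat\Th^{(t-1)}$ to $\cA$ is a nearest $s$-sparse vector to $\hat\Th^{(t-1)}$. It thus lies within $2\|\hat\Th^{(t-1)}-\tilde\Th\|_2$ of $\tilde\Th$, and so $b_t\le2\|\hat\Th^{(t-1)}-\tilde\Th\|_2$. Writing $D_t=\E\|\hat\Th^{(t)}-\tilde\Th\|_2^2$ and $\bar D=\|\bar\Th-\tilde\Th\|_2^2$, we obtain
\[
D_t\le C\big(\eta_t\sqrt{D_{t-1}}+\eta_t^2\big)+2\bar D\le\tfrac14D_{t-1}+C\eta_t^2+2\bar D~.
\]
Since $D_0\le1\le C\eta_0^2$ and $\eta_{t-1}^2=2\eta_t^2$, induction gives $D_t\le C(\eta_t^2+\bar D)$. In particular, the last round satisfies
\begin{equation}
\label{eq:last}
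D_R+\E\|\Be_R\|^2\le C(\eta_R^2+\bar D)~,\qquad\eta_R^2\le\frac{32M^2sL}{\lambda^2n}~.
\end{equation}
Projection onto the unit ball does not increase the distance to $\tilde\Th$, and it bounds the loss by $4$ on $\cE^c$. Averaging over the pilot with Lemma~\ref{lem:pilot} finishes the proof.
\end{proof}

\subsection{Estimating $\cF$}
The decomposition $\hat\g_R=\g+\Be_R+\Ze_R$ reduces the additive problem to $p$ univariate ones, each with noise of proxy $C/(\lambda n)$. This is why no backfitting is needed.

\begin{theo}
\label{theo:F}
Under (\textbf{A1})--(\textbf{A3}), with $\x$ an independent copy of the predictors,
\[
\E\sum_{j=1}^p\big(\hat\theta_j\hat f_j(u_j)-\tilde\theta_jf_j(x_j)\big)^2\le C\,\frac{M^2}{\lambda^2}\cdot\frac{sL}n+C\Big(\frac{Ms}{\lambda n}\Big)^{2/3}~.
\]
\end{theo}
\begin{proof}
The case $n<100M^2d$ is again trivial. The loss is at most $CM^2$, so we may restrict attention to $\cE$ and to the event $\cG$ of the last round. We drop the index $R$, and put $\nu=6/(\kappa m_R)\le C/(\lambda n)$. Let $h_j=\hat f_j-f_j^\circ$ on the support. By Lemma~\ref{lem:pilot}, the $j$-th term of the loss, integrated over $\x$, is at most
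\[
C\big((\hat\theta_j-\bar\theta_j)^2+\tilde\theta_j^2(M^2/K+\mu_j^2)+\bar\theta_j^2\|h_j\|^2\big)~,
\]
where only the first term is present off the support. The first two terms are controlled by Theorem~\ref{theo:theta}, Lemma~\ref{lem:pilot} and $\E\mu_j^2\le4/n$. If $\hat\theta_j\bar\theta_j\le0$, the third is at most $4(\hat\theta_j-\bar\theta_j)^2$. Otherwise, the definition of $\hat f_j$ gives $\sign(\bar\theta_j)\langle h_j,\hat g_j\rangle\ge0$. Since $\|\hat f_j\|\le\|f_j^\circ\|$, we have $\langle h_j,f_j^\circ\rangle\le-\|h_j\|^2/2$, and hence
\begin{equation}
\label{eq:shape}
\tfrac12|\bar\theta_j|\,\|h_j\|^2\le|\langle h_j,\beta_j+\zeta_j\rangle|~.
\end{equation}

Expand $\zeta_j$ in the orthonormal Haar basis of $\cH_0$, which has $2^i$ elements at level $i\ge0$. Given $J=2^{i_0}$, let $\zeta''$ be obtained by clipping the coefficients at level $i$ at $\pm2\sqrt{\nu(i-i_0)_+}$, and let $\zeta'=\zeta_j-\zeta''$. By \eqref{eq:tail},
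\[
\E\|\zeta'\|^2\le4\nu\sum_i2^ie^{-2(i-i_0)_+}\le CJ\nu~.
\]
The total variation of $h_j$ is at most $4M$, so its Haar coefficients at level $i$ have absolute sum at most $4M2^{-i/2}$. It follows that $|\langle h_j,\zeta''\rangle|\le CM\sqrt{\nu/J}$. Now \eqref{eq:shape} implies
\[
\bar\theta_j^2\|h_j\|^2\le C\big(\|\beta_j\|^2+\|\zeta'\|^2+M|\bar\theta_j|\sqrt{\nu/J}\big)~.
\]
Take $i_0\ge0$ minimal with $J\ge(M^2\bar\theta_j^2/\nu)^{1/3}$. The last two terms then have mean at most $C\nu+C(M|\bar\theta_j|\nu)^{2/3}$. Summing over the support, using $\sum_j|\bar\theta_j|^{2/3}\le Cs^{2/3}$ and \eqref{eq:last}, proves the theorem.
\end{proof}

\section{Optimality Results}
\label{sec:lower}
We first record, by standard arguments, that both rates are sharp in high dimensions.

\begin{theo}
\label{theo:minimax}
Let $\x$ be uniform on $[0,1]^p$, let $\epsilon$ be independent standard normal noise, and let $n\ge s\log(ep/s)$. Over SLIMs satisfying (\textbf{A1})--(\textbf{A3}) with $\lambda=1$ and $M=4$, the minimax risk is at least $cs\log(ep/s)/n$ for the loss of Theorem~\ref{theo:theta}, even if $\cF$ is known. For the loss of Theorem~\ref{theo:F}, it is at least $c\,(s\log(ep/s)/n+(s/n)^{2/3})$.
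\end{theo}
\begin{proof}
With $f_j(x)=\sqrt{12}(x-1/2)$ the model is linear with identity covariance. Two parameters are at squared distance $\|\Th-\Th'\|_2^2$ under either loss, and have Kullback--Leibler divergence $n\|\Th-\Th'\|_2^2/2$. The sparse Varshamov--Gilbert bound provides $\exp(cs\log(ep/s))$ $s$-sparse unit vectors at mutual distance at least $c$. Scaling them by a small multiple of $\sqrt{s\log(ep/s)/n}$ and applying Fano's method \cite[Chapter~2]{tsyb09} gives the first term.

For the second term, put $J=\lceil(n/s)^{1/3}\rceil$, and let $\chi(x)=\sin(2\pi x)/(20\pi)$ on $[0,1]$ and $\chi=0$ elsewhere. For $j\le s$ and $\omega_{jl}\in\{0,1\}$, consider the components
\[
s^{-1/2}\Big(x_j-\frac12+\frac1J\sum_{l=0}^{J-1}\omega_{jl}\,\chi(Jx_j-l)\Big)~.
\]
Each is centered and increasing, with range $s^{-1/2}$ and standard deviation between $s^{-1/2}/4$ and $s^{-1/2}$. The $sJ$ perturbations are orthogonal, each with squared norm $\|\chi\|_{L^2}^2/(sJ^3)\le1/n$. Assouad's lemma \cite[Chapter~2]{tsyb09} gives a risk of at least $cJ^{-2}$.
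\end{proof}

Theorems~\ref{theo:theta} and~\ref{theo:F} are therefore optimal up to constants whenever $\log(np)=O(\log(ep/s))$. This holds, for example, if $p\ge n^a$ and $s\le p^{1-a}$ for a fixed $a>0$.

In a linear model with known support, the error vanishes with the noise, and each coefficient can be estimated at the rate $n^{-1/2}$. The next theorem shows that SLIMs have neither property.

\begin{theo}
\label{theo:single}
Fix an integer $T\ge2$. Let $s$ be sufficiently large in terms of $T$, let $p\ge s$, and let $s^2\le n\le s^T$. There are two noiseless SLIMs with $\mu=0$, the same law of $\x$ and the same support, satisfying (\textbf{A1})--(\textbf{A3}) with $\lambda=1/44$ and $M=4$, such that the following hold.
\begin{itemize}
\item[(a)] Their first coefficients are $\vartheta$ and $-\vartheta$, where $\vartheta\ge11^{-T}\sqrt{s/n}$.
\item[(b)] The laws of $n$ samples are within total variation distance $1/2$.
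\end{itemize}
If $T=2$, every nonzero coefficient is at least $1/(40\sqrt s)$ in magnitude.
\end{theo}
\begin{proof}
We arrange the predictors in levels. A change at one level will be cancelled by a larger change, on a rarer event, at the next level, until the discrepancy is too rare to be observed.

\emph{The design.} Levels $0,1,\ldots,T$ have sizes
\[
N_0=1~,\qquad N_1=\cdots=N_{T-1}=N=\big\lceil10(n/s^2)^{1/(2T-2)}\big\rceil~,\qquad N_T=\lfloor s/2\rfloor~.
\]
Since $N\le11\sqrt s$, their total is at most $s$. The remaining predictors are independent and irrelevant. Put $\pi_1=1/4$ and $\pi_{t+1}=4\pi_t/N_t^2$ for $1\le t\le T$. Then $\sum_t\pi_t\le1/3$ and $\pi_{T+1}=(2/N)^{2T-2}/N_T^2\le1/(2n)$.

Attach an indicator $Z_{tj}$ to the $j$-th predictor of level $t$. With probability $\pi_t$ we are in \emph{state} $t$: all indicators of level $t-1$ equal one, so does one uniformly chosen indicator of level $t$ if $t\le T$, and all others are zero. With the remaining probability all indicators are zero. With independent random signs $\sigma$ and $\sigma_{tj}$, let
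\[
x_{01}=\sigma Z_{01}~,\qquad x_{tj}=\sigma Z_{tj}+2\sigma_{tj}(1-Z_{tj})\quad\text{for } t\ge1~.
\]

\emph{Verification of (\textbf{A1}).} For real $\alpha_{tj}$, let $H=\sum\alpha_{tj}Z_{tj}$, $U_t=\sum_j\alpha_{tj}$ and $B_t=\sqrt{\pi_t}\,|U_{t-1}|$. Then $\E H^2=\sum_{t=1}^{T+1}X_t^2$, where
\[
X_t=\Big(\frac{\pi_t}{N_t}\sum_j(U_{t-1}+\alpha_{tj})^2\Big)^{1/2}\quad\text{for } t\le T~,\qquad X_{T+1}=B_{T+1}~.
\]
Jensen's inequality gives $X_t\ge\sqrt{\pi_t}\,|U_{t-1}+U_t/N_t|\ge B_t-B_{t+1}/2$ for $t\le T$. Hence $\sum B_t^2\le4\E H^2$. For $1\le t\le T$ we also have $\P(Z_{tj}=1)=\pi_t/N_t+\pi_{t+1}\le2\pi_t/N_t$, and $\frac{\pi_t}{N_t}\sum_j\alpha_{tj}^2\le(X_t+B_t)^2$. Therefore
\begin{equation}
\label{eq:hardy}
\sum_{t,j}\alpha_{tj}^2\,\P(Z_{tj}=1)\le B_1^2+2\sum_{t=1}^T(X_t+B_t)^2\le22\,\E H^2\le44\Var H~,
\end{equation}
where the last step uses $\P(H\ne0)\le1/2$. Every function of $x_{tj}$ is a linear combination of $1$, $Z_{tj}$, $\sigma Z_{tj}$ and, for $t\ge1$, $\sigma_{tj}(1-Z_{tj})$. The three nonconstant families are uncorrelated with one another. Inequality \eqref{eq:hardy} covers the first two, and the members of the third are mutually uncorrelated. This proves (\textbf{A1}).

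\emph{The two models.} Let $\omega=1/(2\sqrt s)$, $\alpha_0=\omega/N^{T-1}$ and $\alpha_t=-N_{t-1}\alpha_{t-1}$, so that $|\alpha_t|\le\omega$ for $t\le T$. The components are
\[
g_{01}^\pm=\pm\alpha_0\sigma Z_{01}~,\qquad g_{tj}^\pm=\omega x_{tj}\pm\alpha_t\sigma Z_{tj}\quad\text{for } t\ge1~.
\]
At $x_{tj}=-2,-1,1,2$, the component $g_{tj}^\pm$ takes the nondecreasing values $-2\omega$, $-(\omega\pm\alpha_t)$, $\omega\pm\alpha_t$, $2\omega$. It is centered, with standard deviation between $\omega$ and $2\omega$. The component $g_{01}^\pm$ is $\pm\vartheta$ times the standardized variable $2x_{01}$, where $\vartheta=\alpha_0/2$. So (\textbf{A2}) and (\textbf{A3}) hold. Part (a) follows from $N^{T-1}\le11^{T-1}\sqrt n/s$. If $T=2$, then $N=10$ and $\vartheta=1/(40\sqrt s)$.

The two regression functions differ by $2\sigma\sum_{t,j}\alpha_tZ_{tj}$. In a state $t\le T$, this equals $2\sigma(N_{t-1}\alpha_{t-1}+\alpha_t)=0$. The two samples thus coincide unless state $T+1$ occurs, which has probability at most $n\pi_{T+1}\le1/2$.
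\end{proof}

In this range of $n$, Theorem~\ref{theo:theta} is therefore sharp up to the factor $L$ even for one coordinate, with no noise, and with the design law and the support known. Taking $T=2$ shows that, for coefficients of order $s^{-1/2}$, any method given $s^2$ samples gets some direction wrong with probability at least $1/4$ in the worst case. By the first remark after Theorem~\ref{theo:theta}, $O(s^2L)$ samples suffice to find all directions with probability $0.99$, and $O(sL)$ suffice to make at most $s/100$ mistakes on average.

\section{Conclusions}
\label{sec:conc}
We have shown that the signed effect sizes of a sparse additive isotonic model can be estimated in polynomial time at the rate of sparse linear regression. No ellipticity, smoothness, upper eigenvalue bound or knowledge of the directions is required. The same fit yields the component functions at their optimal nonparametric rate. The unknown transformations do have a cost for noiseless recovery and for individual coefficients.

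Some limitations remain. The algorithm needs bounds on $s$, $\lambda$, $M$ and the scale of the response. Its constants were chosen for the proofs, and we have not tested it numerically. We also do not know whether the logarithm is necessary when $p$ is comparable to $s$, or whether the extra logarithm for unbounded sub-Gaussian transformations can be removed.

\end{document}
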